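\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sat}{\operatorname{sat}}

\title{Hidden sum rules and undecidable universality\\ in quantum Fourier models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data re-uploading ansatz repeats a fixed layer, and one would like to know before training which functions it can fit when the depth is
unrestricted. We prove that no algorithm can tell, even for unitary circuits of Clifford gates, Pauli encodings and independently trained Pauli
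rotations. With one input feature and a trainable output scale, deciding whether an ansatz is a universal approximator is $\Pi^0_2$-complete.
The obstruction is a hidden sum rule, a linear relation between Fourier coefficients that follows the run of a computer program. For one fixed
ansatz with full spectrum, the best $R^2$ on the $n$th of a sequence of sine targets is $1$ or $0.01$ according to whether program $n$ halts.
Without an output scale, it is undecidable whether the outputs are $L^2$-dense in the functions bounded by $\frac12$, and whether the amplitude
ceiling of an ansatz equals a given value. For one feature, the sets of frequencies that can be missing at every depth are exactly the symmetric,
eventually periodic sets, also with noise. For ten features it is undecidable whether any frequency is missing.
\end{abstract}

\section{Introduction}
The output of a quantum circuit that uploads an input $x$ through Pauli rotations is a finite Fourier series
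$f(x)=\sum_\omega c_\omega e^{i\omega x}$~\cite{schuld}. Repeating a layer of encodings and trainable gates widens the
spectrum~\cite{perez}, and suitable layers give universal approximators~\cite{yu}. A particular ansatz can fall short for reasons that are hard to
see in its gate list. Sulimov and Lehmann~\cite{sl} identified two such reasons: symmetries that remove frequencies, and ceilings on the amplitudes
of those that remain. They showed how to compute both, and proposed doing so before any training. Their tests certify that a target is out of
reach. We ask whether any list of such tests can be complete: is there a procedure that reads an ansatz and decides what it can fit?

There is none, already for one input feature and for the gate set of~\cite{sl}. The cause is a third kind of structure. A \emph{sum rule} is a
linear relation $\sum_t\mu_tc_{k_t}=0$ that holds at every depth and for all parameters. It can block a target although every frequency is present
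with an amplitude bounded away from zero. We make the frequencies $k_0,k_1,\dots$ follow an arbitrary computation, so that the rule holds exactly
when the computation never halts. Universality with a trainable output scale is then as hard as deciding whether a program halts on all inputs
(Theorem~\ref{thm:univ}). A second construction needs no output scale and shows that the exact amplitude ceilings of an ansatz are undecidable
(Theorem~\ref{thm:ceiling}). Missing frequencies are tamer. For one feature they are always described by congruences, up to finitely many exceptions
(Theorem~\ref{thm:periodic}). For ten features their existence is undecidable as well (Theorem~\ref{thm:dioph}).

Earlier work finds the spectrum of a circuit of given depth~\cite{nemkov,wiedmann}, derives parity rules from time reversal~\cite{sl,xu}, and
measures correlations between coefficients~\cite{strobl}. Without a data input, the closure of a finitely generated unitary group is computable, so
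universality of a finite gate set is decidable~\cite{djk}. Undecidability is known for exact thresholds of quantum automata~\cite{bjkp}, for
sequences of channels~\cite{wolf}, for digitised quantum control~\cite{bondar} and, through tilings, for the spectral gap~\cite{gap}. We know of no
earlier undecidability result for the function class of a re-uploading ansatz. Our reductions borrow several ideas. Computing by multiplying
integers with fractions is due to Conway~\cite{conway}, and Kurtz and Simon proved that the generalised Collatz problem is
$\Pi^0_2$-complete~\cite{kurtz}. Berg and Meinardus wrote the Collatz map as a linear equation for power series~\cite{berg}, Grabowski encoded
machines in kernels of operators~\cite{grabowski}, and completeness of dilated periodic functions is a classical subject~\cite{hls}. Encoding
Diophantine equations in coefficients of rational series is standard~\cite{salomaa}. What we add is a mechanism that makes such structures the exact
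limit of a unitary model of fixed width, whatever values its continuous parameters take.

\section{Results}
\subsection{One trained function can be read at several scales}
Write $R_P(t)=e^{-itP/2}$ for a Pauli string $P$. A \emph{block} is a finite sequence of Clifford gates, encodings $R_P(x_j)$ of the features
$x_j$, and trainable rotations $R_P(\theta)$. A \emph{gate-level ansatz} consists of three blocks $U_{\rm in}$, $U$, $U_{\rm out}$ on a fixed number
of qubits and a Pauli string $O$. Its \emph{outputs} at depth $L\ge0$ are the functions
\[
f(x)=\langle\psi(x)|O|\psi(x)\rangle,\qquad
|\psi(x)\rangle=U_{\rm out}(x,\theta_{L+1})\,U(x,\theta_L)\cdots U(x,\theta_1)\,U_{\rm in}(x,\theta_0)|0\cdots0\rangle .
\]
Every trainable gate has its own parameter. There is one feature unless we say otherwise, norms refer to the uniform probability measure on
$[0,2\pi)$, and $\N$ contains $0$.

The \emph{ceiling} of the ansatz at frequency $\omega$ is $\bar c_\omega=\sup_f|c_\omega(f)|$, over the outputs of all depths. The frequency is
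\emph{missing} if $\bar c_\omega=0$, and the other frequencies form the \emph{spectrum}. The ansatz is \emph{universal} if the scaled outputs
$\alpha f$, $\alpha\in\mathbb R$, are uniformly dense in the continuous real $2\pi$-periodic functions. Its best score on the target $\sin kx$, the
benchmark task studied in~\cite{sl}, is
\[
\bar R^2(k)=1-\inf_{\alpha,f}\frac{\|\alpha f-\sin kx\|_2^2}{\|\sin kx\|_2^2}.
\]

Our building block is the one-qubit re-uploading circuit. Let $\G_L$ be the set of functions $g(x)=\langle X+iY\rangle$ in the states
$W_LR_Z(x)\cdots W_1R_Z(x)|0\rangle$, where the $W_j$ are arbitrary one-qubit unitaries.

\begin{lemma}[Dilated copies]\label{lem:copies}
\emph{(a)} For all $a,r\in\Z$ there is a gate-level ansatz whose depth-$L$ outputs are exactly the functions $\re[e^{irx}g(ax)]$, $g\in\G_L$.

\emph{(b)} Let $M=2^m\ge2$, and let $a_{\tau\ell},r_{\tau\ell}\in M\Z$ for $\ell\in\{0,1\}^m$ and $\tau$ in a finite set. There is a gate-level
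ansatz whose depth-$L$ outputs are exactly
\begin{equation}\label{eq:copies}
\frac1M\sum_{\ell}(-1)^{\ell_1}\prod_\tau\re\big[e^{ir_{\tau\ell}x}g_\tau(a_{\tau\ell}x)\big],\qquad g_\tau\in\G_L .
\end{equation}

\emph{(c)} Finitely many gate-level ans\"atze, with any number of features, have a \emph{product}, whose depth-$L$ outputs are the products of
theirs. They also have a \emph{sum}, whose scaled depth-$L$ outputs are the real linear combinations of theirs. Every output of a summand is an
output of the sum.

In \emph{(a)} and \emph{(b)} the input enters only through the repeated layer, and \emph{(c)} adds no encodings.
\end{lemma}
The same function $g_\tau$ appears in every term of~\eqref{eq:copies}, although no parameters are shared. A label register in superposition sets the
speed of the encodings, and the trainable gates do not see it.

\paragraph{A three-qubit sum rule.} Take $M=4$, one function $s=\re g$ and the dilations $8,8,4,0$. The outputs are
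$f(x)=\frac14[2s(8x)-s(4x)-s(0)]$. Frequency $4$ is present, with $\bar c_4\ge\frac18$. However, the sum
\[
c_4+\tfrac12c_8+\tfrac14c_{16}+\tfrac18c_{32}+\cdots
\]
telescopes to zero. Every output is therefore orthogonal to $\sum_{t\ge0}2^{-t}\sin(2^{t+2}x)$, and $\bar R^2(4)\le\frac14$. Producing frequency $4$
creates an error at frequency $8$, removing it creates a larger error at $16$, and so on without end.

\subsection{Sum rules make universality undecidable}
We now replace the chain $4,8,16,\dots$ by the run of a register machine.

\begin{theorem}[Universality]\label{thm:univ}
From a register machine one can compute an integer $M$ and a one-feature gate-level ansatz with the following properties.
\begin{enumerate}
\item[(i)] No frequency is missing, and $\bar c_k\ge1/(2M)$ for every $k$.
\item[(ii)] $\bar R^2(3M2^n)=1$ if the machine halts on input $n$, and $\bar R^2(3M2^n)=\frac1{100}$ otherwise.
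\item[(iii)] If the machine halts on every input, the ansatz is universal. Otherwise its scaled outputs are not even dense in $L^2$.
\end{enumerate}
Universality of one-feature gate-level ans\"atze with a trainable output scale is $\Pi^0_2$-complete.
\end{theorem}
The problem is thus strictly harder than the halting problem, and neither universality nor its failure always has a finite, checkable certificate.
There is an ansatz that is universal if and only if the Collatz conjecture holds. Applied to a universal machine, (ii) gives one fixed ansatz for
which no algorithm approximates $k\mapsto\bar R^2(k)$ within $0.49$. A trainable bias changes nothing, because the constants already belong to the
linear space that the scaled outputs approximate.

\paragraph{Depth.} Since the degree of the outputs grows linearly with depth, one might expect a universal ansatz to fit $\sin kx$ at a depth not
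much larger than $k$. Density does imply efficient approximation for quantum signal processing with a suitable commutator structure~\cite{rossi}.
For general ans\"atze it gives no computable control of the depth.

\begin{corollary}\label{cor:depth}
For every computable $\beta:\N\to\N$ there is a universal one-feature gate-level ansatz such that, for infinitely many $k$, no scaled output of depth
at most $\beta(k)$ reaches $R^2\ge\frac1{100}$ on $\sin kx$.
\end{corollary}

\subsection{Exact ceilings are undecidable without an output scale}
Theorem~\ref{thm:univ} lets the scale $\alpha$ be large, which costs shots. The next result concerns the raw expectation value. A set of Wang tiles
is a finite set of unit squares with coloured edges, and it tiles the plane if translated copies cover the square grid with matching colours. Berger
proved that this property is undecidable~\cite{berger}.

\begin{theorem}[Ceilings of a given ansatz]\label{thm:ceiling}
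From a set of Wang tiles one can compute a one-feature gate-level ansatz whose outputs satisfy $|f|\le\frac12$, such that:
\begin{enumerate}
\item[(i)] If the set tiles the plane, the unscaled outputs are $L^2$-dense in the real measurable functions bounded by $\frac12$. In particular
$\bar c_0=\frac12$ and $\bar c_k=1/\pi$ for all $k\ge1$.
\item[(ii)] Otherwise there is $\delta>0$ with $\bar c_0\le\frac12-\delta$ and $\bar c_k\le1/\pi-\delta^2/2$ for all $k\ge1$.
\end{enumerate}
Hence the density in \emph{(i)} is undecidable, and so is each of the equalities $\bar c_0=\frac12$ and $\bar c_1=1/\pi$.
\end{theorem}
The plane is hidden in the input circle: the points $2^i3^jx$ form a grid, and a trained function colours it. Optimising over all channels, as
in~\cite{sl}, reduces the single-upload ceiling to a small eigenvalue problem. Optimising over one ansatz at all depths contains the ground-state
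problem of a two-dimensional spin model.

\subsection{For one feature, missing frequencies are eventually periodic}
The time-reversal rule of~\cite{sl} removes a residue class modulo $2$. Every selection rule that survives at all depths has a similar form. Call
$E\subseteq\Z$ \emph{eventually periodic} if there are $q\ge1$ and $k_0$ such that, for $k\ge k_0$, membership of $k$ in $E$ depends only on $k$
modulo $q$. A \emph{channel ansatz} is defined like a gate-level ansatz, except that each of the three blocks is an arbitrary parameterised family
of channels on a fixed finite-dimensional system, and $O$ is any observable. We require that the matrix entries of these channels are trigonometric
polynomials in $x$ of bounded degree, and that different layers and blocks have independent parameters. This covers noise, resets and
outcome-averaged measurements.

\begin{theorem}[Selection rules for one feature]\label{thm:periodic}
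The set $E$ of missing frequencies of a one-feature channel ansatz is eventually periodic and satisfies $E=-E$. Conversely, every such set is the set
of missing frequencies of a gate-level ansatz.
\end{theorem}
The spectrum of a one-feature model is therefore a simple set, while by Theorem~\ref{thm:univ} the set of frequencies that the model can fit need not
be computable.

\subsection{For several features, selection rules can be Diophantine}
\begin{theorem}[Diophantine selection rules]\label{thm:dioph}
From $p\in\Z[n_1,\dots,n_d]$ one can compute an integer $M$ and a gate-level ansatz with $d+1$ features whose missing frequencies are exactly
\[
\{\pm(0,Mn_1,\dots,Mn_d):\ n\in\N^d,\ p(n)=0\}.
\]
It is undecidable whether a gate-level ansatz with ten features has a missing frequency.
\end{theorem}
With three features the missing frequencies can already lie on a parabola, or be given by the solutions of a Pell equation. Such a set is not a
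union of cosets of a lattice of full rank, which is the form of the zeros produced by a shift rule such as $f(x+\pi)=\pm f(x)$.

\section{Discussion}
The expressivity of a Fourier model is usually summarised by its spectrum and by the size of each coefficient. Both summaries treat frequencies one
at a time. The three-qubit example shows that relations between frequencies can matter as much, and Theorem~\ref{thm:univ} shows that these relations
can be as complicated as any computation. None of this affects the soundness of the checker and the bounds of~\cite{sl}. It shows that they cannot be
extended to a complete test, whether by further symmetries, Lie-algebraic criteria or any other algorithm.

At a given depth, whether a score can be reached is a first-order question about real polynomials, and is decidable. A structural analysis should
therefore fix a depth, restrict the family of ans\"atze, or accept one-sided answers. At a fixed depth it can also look for sum rules, by computing
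the linear span of the coefficient vectors and projecting the target onto it.

Several restrictions remain. Apart from the three-qubit example, our circuits are large and built for the reductions, and we make no claim about
standard templates. Theorem~\ref{thm:univ} uses an unbounded output scale. Theorem~\ref{thm:ceiling} does not, but its gap $\delta$ depends on the
tiles, so it leaves open whether ceilings can be approximated to a prescribed accuracy. It also concerns targets bounded by $\frac12$, and we do not
settle the case of targets bounded by $1$. The proof of Theorem~\ref{thm:periodic} does not locate the finitely many exceptions, and we do not settle
whether the existence of a missing frequency is decidable for one to nine features.

\section{Methods}
\subsection*{Proof of Lemma~\ref{lem:copies}}
(a) Use one qubit, the readout $X$ and the layer $R_Z(rx)\,W\,R_Z((a-r)x)$, where $W$ consists of three trainable Euler rotations. Integer multiples
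of $x$ are obtained by repeating an encoding, and negative ones by conjugating it with an anticommuting Pauli gate. After $L$ layers the state is
$R_Z(rx)W_LR_Z(ax)\cdots W_1R_Z(ax)|0\rangle$ up to a phase. The gate $R_Z(rx)$ multiplies $\langle X+iY\rangle$ by $e^{irx}$.

(b) Prepare $m$ label qubits in $|+\rangle$ and take one work qubit for each $\tau$. A function $a:\{0,1\}^m\to M\Z$ has integer Walsh coefficients
$\hat a(A)=M^{-1}\sum_\ell(-1)^{\sum_{i\in A}\ell_i}a_\ell$, for $A\subseteq\{1,\dots,m\}$. With $Z_A=\prod_{i\in A}Z_i$,
\begin{equation}\label{eq:walsh}
\sum_\ell|\ell\rangle\langle\ell|\otimes R_Z(a_\ell x)=\prod_AR_{Z_A\otimes Z}(x)^{\hat a(A)},\qquad
\sum_\ell e^{ia_\ell x}|\ell\rangle\langle\ell|=\prod_AR_{Z_A}(x)^{-2\hat a(A)} .
\end{equation}
The second identity is needed later; its factor with $A=\emptyset$ is a global phase. By the first identity we can run the layer of (a) on work qubit
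$\tau$ with $(a,r)=(a_{\tau\ell},r_{\tau\ell})$ in the label sector $\ell$. The gates $W$ act on the work qubits alone, so they are the same in all
sectors. Read out $Z$ on the first label qubit times $X$ on every work qubit. This observable is diagonal in $\ell$, each sector has weight $1/M$,
and within a sector the work qubits are in a product state. This gives~\eqref{eq:copies}.

(c) It suffices to combine two ans\"atze. Run them on separate registers. The readout $O_1\otimes O_2$ gives the product. For the sum, add a qubit
prepared as $R_Y(\varphi)|0\rangle$, append $R_P(\theta)$ with $P=O_1\otimes O_2\otimes Y$ to the last block, and read out $O=O_1\otimes I\otimes Z$.
Then $R_P(\theta)^\dagger OR_P(\theta)=\cos\theta\,O-\sin\theta\,I\otimes O_2\otimes X$, so the output is
\[
\cos\theta\cos\varphi\,f_1-\sin\theta\sin\varphi\,f_2 .
\]
With $\varphi=\pi/4$ this is any linear combination, up to scale. The choices $\theta=\varphi=0$ and $\theta=-\varphi=\pi/2$ give $f_1$ and $f_2$. \qed

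\subsection*{Functions of one qubit}
The following facts are standard in quantum signal processing~\cite{haah,yu}. We include the short proofs.

\begin{lemma}\label{lem:qubit}
The sets $\G_L$ increase with $L$, and each $g\in\G_L$ is a trigonometric polynomial of degree at most $L$ with $|g|\le1$. Let $\G=\bigcup_L\G_L$.
\begin{enumerate}
\item[(a)] $e^{inx}\in\G$ for all $n\in\Z$.
\item[(b)] Every complex trigonometric polynomial is a uniform limit of real multiples of elements of $\G$.
\item[(c)] Every real trigonometric polynomial $s$ with $|s|\le1$ equals $\re g$ for some $g\in\G$.
\end{enumerate}
\end{lemma}
\begin{proof}
An initial layer with $W_1=I$ changes only a phase, so the sets increase. The Bloch vector has unit length, and each encoding raises its degree by at
most one. An encoding multiplies $g$ by $e^{ix}$, and the gate $X$ replaces $g$ by $\bar g$. Starting with a Hadamard gate gives (a).

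(b) While the Bloch vector is within $O(\epsilon)$ of the north pole, a rotation by an angle $O(\epsilon)$ about a horizontal axis can add any
$\epsilon\gamma+O(\epsilon^2)$ to $g$, with $\gamma\in\C$. So $2N+1$ layers give $g=\epsilon\sum_{j=0}^{2N}\gamma_je^{ijx}+O(\epsilon^2)$, uniformly
in $x$, for arbitrary $\gamma_j$. Apply $X$ and $N$ more encodings to obtain $e^{iNx}\bar g$. Divide by $\epsilon$ and let $\epsilon\to0$.

(c) By the Fej\'er--Riesz theorem there is a vector polynomial $\psi=\sum_{j=0}^N\psi_jz^j$ in $z=e^{ix}$ whose two entries have squared moduli
$(1\pm s)/2$. If $N\ge1$, then $\|\psi\|\equiv1$ forces $\psi_0\perp\psi_N$. Hence $\psi=W\operatorname{diag}(1,z)\psi'$ for a constant unitary $W$
and a unit vector polynomial $\psi'$ of degree at most $N-1$. By induction the circuit prepares $\psi$ up to a phase. In this state
$\langle Z\rangle=s$, and a final Hadamard gate turns this into $\langle X\rangle=s$.
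\end{proof}

\subsection*{Proof of Theorem~\ref{thm:univ}}
\paragraph{The machine as a map on integers.} We use Conway's encoding~\cite{conway}. A register machine has two kinds of instruction $a$:
``increment a register and go to $b$'', and ``if a register is positive, decrement it and go to $b$, else go to $c$''. It halts at a label that
carries no instruction. After inserting dummy instructions, we may assume that the first label carries an instruction and that no instruction jumps
to itself. Give distinct primes to the labels and the registers, with $3$ for the first label and $11$ for the input register, and do not use $2$,
$5$ or $7$. If $q_a$ is the prime of label $a$ and $p$ that of its register, an increment becomes the fraction $pq_b/q_a$. A test becomes the two
fractions $q_b/(pq_a)$ and $q_c/q_a$, in this order.

Put $55/2$ at the head of the list and multiply every fraction by $7$. Write the result as $\phi_i=u_i/v_i$, $i=1,\dots,h$, in lowest terms. For a
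positive integer $k$ let $F(k)=\phi_ik$, where $i$ is the first index with $v_i\mid k$. If there is no such index, call $k$ \emph{terminal}. Let
\[
S=\Big\{3\cdot2^nw:\ n\ge0,\ w\ge1\text{ coprime to }\prod\nolimits_iu_iv_i\Big\}.
\]
A \emph{run} is a sequence $k_0,k_1,\dots$ with $k_0\in S$ and $k_{t+1}=F(k_t)$, continued until a terminal number is reached, if ever. The first
$n$ steps take $3\cdot2^nw$ to $3\cdot11^n35^nw$. From then on each step simulates one step of the machine on input $n$. So the run is finite exactly
when the machine halts on $n$.

The map $F$ raises the exponent of $7$ by one, so the members of a run are distinct and $k_t\ge7^t$. It preserves the cofactor $w$ and the sum of the
exponents of $2$ and $5$, which is $n$. Hence different runs are disjoint.

\paragraph{The relations.} Let $e_k$, $k\ge1$, be the standard basis of the finitely supported complex sequences. Let $V$ be the complex span of
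\[
H_k=e_k\quad(k\text{ terminal}),\qquad B_k=10\,e_k-\sum_{j:\,F(j)=k}e_j\quad(k\notin S).
\]
We claim that an arbitrary sequence $\mu$, viewed as the linear functional $e_k\mapsto\mu(k)$, annihilates $V$ if and only if
\begin{equation}\label{eq:ann}
\mu(k_t)=10^{-t}\mu(k_0)\text{ on every infinite run},\qquad\mu=0\text{ outside the infinite runs}.
\end{equation}
The equations $\mu(B_k)=0$ determine $\mu$ uniquely from arbitrary values on $S$, by induction on the exponent of $7$ in $k$. A number $k_t$ with
$t\ge1$ has exactly one preimage that lies on a run, namely $k_{t-1}$. A number on no run has no such preimage. So the unique solution is
$\mu(k_t)=10^{-t}\mu(k_0)$ on every run and $\mu=0$ off the runs. The equations $\mu(H_k)=0$ then say precisely that $\mu$ vanishes on the finite
runs. This proves the claim.

\paragraph{The relations form finitely many families.} Let $Q=9\prod_iu_iv_i$. The preimages of $k$ under $F$ are the distinct numbers $k/\phi_i$,
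$i\in I(k)$, where
\[
I(k)=\{i:\ u_i\mid k,\text{ and }u_iv_{i'}\nmid kv_i\text{ for all }i'<i\}.
\]
The number $k$ is terminal when no $v_i$ divides it. It lies in $S$ when $3\mid k$, $9\nmid k$ and no prime factor of $Q$ other than $2$ and $3$
divides it. These divisibility conditions make sense for every $k\in\Z$. They depend only on $k$ modulo $Q$, and they are unchanged under
$k\mapsto-k$.

\paragraph{The ansatz.} Let $M\ge2\max(10,h)$ be a power of two. For each residue $0\le r<Q$ outside $S$, Lemma~\ref{lem:copies}(b) with one work
qubit gives an ansatz with outputs
\begin{equation}\label{eq:module}
\frac1M\re\Big[10\,e^{iMrx}g(MQx)-\sum_{i\in I(r)}e^{iM(r/\phi_i)x}g\big(M(Q/\phi_i)x\big)+\kappa_r\,g(0)\Big].
\end{equation}
Here $r/\phi_i$ and $Q/\phi_i$ are integers. The first term uses ten labels of sign $+$, the sum uses $|I(r)|\le h$ labels of sign $-$, and all other
labels have zero dilation and zero offset, which produces the integer $\kappa_r$. In the same way, each terminal residue $r$ gives an ansatz with
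outputs $M^{-1}\re[e^{iMrx}g(MQx)-g(0)]$. From Lemma~\ref{lem:copies}(a) we also take the ans\"atze with outputs $\re[e^{irx}g(Mx)]$ for $0<r<M$, and
the one with outputs $\re g(0)$. Our ansatz is the sum of all these.

Let $\mathcal V$ be the space of real trigonometric polynomials $f$ for which the sequence $(c_{Mk}(f))_{k\ge1}$ lies in $V$. We show that
\begin{equation}\label{eq:class}
\text{the scaled outputs lie in $\mathcal V$ and are uniformly dense in it.}
\end{equation}
Expression~\eqref{eq:module} is real-linear in $g$ and has only frequencies in $M\Z$. Insert $g=\gamma e^{inx}$ and put $k=Qn+r$. The coefficients at
the positive multiples of $M$ form the sequence $\gamma B_k/2M$ if $k>0$, the sequence $\bar\gamma B_{-k}/2M$ if $k<0$, and zero if $k=0$. The
terminal residues give the $H_k$ in the same way. The remaining summands give the constants and the frequencies outside $M\Z$. So every output lies
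in $\mathcal V$. Moreover, if each $g$ is allowed to be an arbitrary complex trigonometric polynomial, the sums of these expressions fill
$\mathcal V$. Lemma~\ref{lem:qubit}(b) approximates the finitely many polynomials required, at a common depth because the $\G_L$ increase, and
Lemma~\ref{lem:copies}(c) combines them. This proves~\eqref{eq:class}.

\paragraph{Conclusion.} (i) Every $k\ge1$ occurs with coefficient $\pm1$ in a relation: in $H_k$ if it is terminal, and in $B_{F(k)}$ otherwise. Here
$F(k)\notin S$ because $7\mid F(k)$. Taking $g=e^{inx}$ in the corresponding summand gives $|c_{Mk}|=1/(2M)$. The remaining summands output
$\cos\omega x$ for $\omega=0$ and for every $\omega\notin M\Z$.

(ii) A real function $\chi\in L^2$ is orthogonal to $\mathcal V$ if and only if its frequencies are nonzero multiples of $M$ and
$\mu(k)=\overline{c_{Mk}(\chi)}$ annihilates $V$. By~\eqref{eq:ann} and the disjointness of runs, $\mathcal V^\perp$ has the orthogonal basis
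\[
\sum_{t\ge0}10^{-t}\cos(Mk_tx),\qquad\sum_{t\ge0}10^{-t}\sin(Mk_tx),
\]
with one pair for each infinite run. Take $k_0=3\cdot2^n$. If its run is finite, $\sin(Mk_0x)$ is orthogonal to this basis, and $\bar R^2=1$
by~\eqref{eq:class}. If its run is infinite, the projection of $\sin(Mk_0x)$ onto $\mathcal V^\perp$ carries the fraction
$(\sum_t100^{-t})^{-1}=\frac{99}{100}$ of its squared norm, and $\bar R^2=\frac1{100}$.

(iii) If all runs are finite, only the zero functional annihilates $V$. Then $V$ contains every $e_k$, so $\mathcal V$ contains every real
trigonometric polynomial, and the ansatz is universal. Otherwise (ii) excludes density in $L^2$.

Halting on all inputs is $\Pi^0_2$-complete~\cite{soare}, so universality is $\Pi^0_2$-hard. An ansatz is universal if and only if, for every
trigonometric polynomial with rational coefficients and every rational $\epsilon>0$, there are a depth, rational parameters and a rational scale with
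uniform error less than $\epsilon$. The error is a computable real number, so the strict inequality can be confirmed in finite time. Hence the problem
is in $\Pi^0_2$. \qed

\subsection*{Proof of Corollary~\ref{cor:depth}}
We may assume that $\beta$ is increasing. Apply Theorem~\ref{thm:univ} to a machine that halts on every input $n$, but only after at least
$\beta(4^n)$ steps. The run from $k_0=3\cdot2^n$ then ends at some $k_T$ with $T\ge\beta(4^n)+n$. Let $\mu(k_t)=10^{-t}$ on this run and $\mu=0$
elsewhere. This functional annihilates every $B_k$, and every $H_k$ except $H_{k_T}$.

At depth $L$ each $g$ has degree at most $L$, so the outputs involve only relations with index at most $Q(L+1)$. If $Q(L+1)<7^T$, they do not involve
$H_{k_T}$ and are orthogonal to $\sum_{t\le T}10^{-t}\sin(Mk_tx)$. On the target $\sin(Mk_0x)$ this gives
$R^2\le1-(\sum_{t\le T}100^{-t})^{-1}<\frac1{100}$. For large $n$ we have $Mk_0\le4^n$ and $Q(T+1)<7^T$, so the bound holds for all
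$L\le\beta(Mk_0)$. \qed

\subsection*{Proof of Theorem~\ref{thm:ceiling}}
\paragraph{Tilings as constraints on signs.} We use variables $\xi_\tau(p)\in\{\pm1\}$, with a site $p\in\Z^2$ and a type $\tau$ from a finite set,
and read $-1$ as true. Let $e_1,e_2$ be the unit vectors of $\Z^2$. Start with one type for each tile. At each site $p$, require that some tile is
present at $p$, and that no mismatched pair is present at $p,p+e_1$ or at $p,p+e_2$. These clauses are satisfiable if and only if the set tiles the
plane.

Split long clauses using auxiliary types, and pad short ones by repeating a literal, so that every clause has three literals. Then replace each
literal by a variable of a fresh type at $p$. Tie it to the original variable by one constraint $\xi\ne\xi'$ if the literal is negated, and by a chain
of two, through another fresh type, if it is not. Every constraint now involves variables of distinct types at offsets in $\{0,e_1,e_2\}$. Its
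indicator is
\[
1-\tfrac18(1+\xi)(1+\xi')(1+\xi'')\qquad\text{or}\qquad1-\tfrac18(4+4\xi\xi'),
\]
which in both cases is $1$ minus the average of eight monomials. Repeat constraints until their number $J$ per site is a power of two, and put
$M=16J$. The fraction $\sat_p(\xi)$ of satisfied constraints at $p$ obeys
\[
\tfrac12\sat_p(\xi)=\frac1M\sum_\ell(-1)^{\ell_1}\prod_{\tau\in A_\ell}\xi_\tau(p+o_{\tau\ell}).
\]
Here $A_\ell=\emptyset$ for the $8J$ labels of sign $+$, and the $8J$ labels of sign $-$ list the monomials, with their sets of types $A_\ell$ and
offsets $o_{\tau\ell}$.

\paragraph{The ansatz.} Let $\kappa_{\tau\ell}=1,2,3$ for $o_{\tau\ell}=0,e_1,e_2$ respectively. Apply Lemma~\ref{lem:copies}(b) with
$r_{\tau\ell}=0$, with $a_{\tau\ell}=M\kappa_{\tau\ell}$ for $\tau\in A_\ell$, and with $a_{\tau\ell}=0$ otherwise. With $s_\tau=\re g_\tau$ the outputs
are $h(Mx)$, where
\begin{equation}\label{eq:h}
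h(y)=\frac1M\sum_\ell(-1)^{\ell_1}\prod_{\tau\in A_\ell}s_\tau(\kappa_{\tau\ell}y)\prod_{\tau\notin A_\ell}s_\tau(0).
\end{equation}
Our ansatz is the product of this one with a one-qubit ansatz, so its outputs are $f(x)=h(Mx)\re g(x)$. We use repeatedly that multiplication by a
nonzero integer preserves the uniform measure on the circle.

\paragraph{Upper bounds.} Fix the functions $s_\tau$ and a point $y$. Draw independent random signs $K_\tau$ with means $s_\tau(0)$ and
$\sigma_\tau(i,j)$ with means $s_\tau(2^i3^jy)$, for $(i,j)\in\N^2$. Put $\xi_\tau(p)=K_\tau\sigma_\tau(p)$. Since $K_\tau^2=1$, comparing term by term
with~\eqref{eq:h} gives
\[
h(2^i3^jy)=\tfrac12\,\mathbb E\Big[\sat_{(i,j)}(\xi)\prod_\tau K_\tau\Big],\qquad\text{so}\qquad
|h(2^i3^jy)|\le\tfrac12\,\mathbb E\sat_{(i,j)}(\xi).
\]
In particular $|f|\le\frac12$.

Suppose that there is no tiling. By compactness and translation invariance there is an $n$ such that every assignment violates a constraint at some
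site in $\{0,\dots,n-1\}^2$. Then $\sum_{i,j<n}|h(2^i3^jy)|\le\frac12(n^2-1/J)$. Integrating over $y$ gives $\|f\|_1\le\|h\|_1\le\frac12-\delta$ with
$\delta=1/(2Jn^2)$, and hence $\bar c_0\le\frac12-\delta$. For $k\ge1$ and a suitable phase $\varphi$,
\[
|c_k|=\int f\cos(kx+\varphi)\le\frac1\pi-\int\big(\tfrac12-|f|\big)\,|\cos(kx+\varphi)| .
\]
The function $\frac12-|f|$ takes values in $[0,\frac12]$ and has integral at least $\delta$. The set where $|\cos(kx+\varphi)|<\delta$ has measure at
most $\delta$, so it carries at most $\delta/2$ of that integral. The last integral is therefore at least $\delta^2/2$. This proves (ii).

\paragraph{A tiling gives density.} We first construct, for every $n$, a step function $p(y)\in\Z^2$ such that
\begin{equation}\label{eq:marker}
p(2y)=p(y)-e_1,\qquad p(3y)=p(y)-e_2
\end{equation}
outside a set of measure at most $5/n$. This is a form of Rokhlin's lemma for commuting endomorphisms~\cite{avila}, and the familiar device of random
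priorities gives a direct proof. Cut the circle into $N$ equal arcs and rank them uniformly at random. Let $p(y)$ be the pair
$(i,j)\in\{0,\dots,n-1\}^2$ for which $2^i3^jy$ lies in the arc of lowest rank, with ties broken lexicographically.

The integers $2^i3^j$ are distinct. So, outside a set of $y$ whose measure tends to $0$ as $N\to\infty$, the points $2^i3^jy$ with $0\le i,j\le n$ lie
in different arcs. For such $y$, the position of the lowest rank in $\{0,\dots,n\}\times\{0,\dots,n-1\}$ is uniformly distributed. Unless it has $i=0$
or $i=n$, the first equation in~\eqref{eq:marker} holds. The second equation is symmetric, so~\eqref{eq:marker} fails with probability at most
$4/(n+1)$. Taking $N$ large and averaging over $y$ gives a ranking with the required property.

Let $\xi$ satisfy all constraints, and put $\eta_\tau(y)=\xi_\tau(-p(y))$. In~\eqref{eq:h}, replace $s_\tau(\kappa y)$ by $\eta_\tau(\kappa y)$ and
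$s_\tau(0)$ by $1$. Wherever~\eqref{eq:marker} holds, the result is $\frac12\sat_{-p(y)}(\xi)=\frac12$. Now set $\eta_\tau$ equal to $1$ on a short arc
around $0$ and take Fej\'er means. This gives real trigonometric polynomials $s_\tau$ with $|s_\tau|\le1$, with $s_\tau(0)$ arbitrarily close to $1$,
and with $s_\tau$ arbitrarily close to $\eta_\tau$ in $L^2$. They are available by Lemma~\ref{lem:qubit}(c). All factors in~\eqref{eq:h} are bounded by
$1$ and $n$ is arbitrary, so $h$ can be made arbitrarily close to $\frac12$ in $L^2$.

By Fej\'er means and Lemma~\ref{lem:qubit}(c) again, the factor $\re g$ approximates in $L^2$ any real function bounded by $1$. This proves the
density in (i). The targets $\frac12$ and $\frac12\operatorname{sign}\cos kx$ give the stated ceilings. \qed

\subsection*{Proof of Theorem~\ref{thm:periodic}}
We use two classical results. Shirshov's height theorem~\cite{shirshov} implies that a finitely generated unital algebra satisfying a polynomial
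identity is spanned by the products $B_1^{n_1}\cdots B_h^{n_h}$, $n\in\N^h$, for some fixed finite list $B_1,\dots,B_h$ of its elements, with
repetitions allowed. The Skolem--Mahler--Lech theorem~\cite{lech} states that the zeros of a linear recurrence sequence over a field of
characteristic zero form the union of a finite set and finitely many arithmetic progressions.

Put $z=e^{ix}$ and write channels as matrices. An output has the form $v^{\mathsf T}A_L\cdots A_1u$, where $u$ is the state after the first block, the
$A_j$ are layers, and $v$ is the readout pulled back through the last block. All entries lie in $\C[z^{\pm1}]$ and have bounded degree. So the
possible $u$, $v$ and $A_j$ span three finite-dimensional complex vector spaces. Let $\mathcal A$ be the unital $\C$-algebra generated by the layers.
Because the parameters of different factors are independent, the complex span of all outputs is the sum of the spaces $v^{\mathsf T}\mathcal Au$, with
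$u$ and $v$ running over finite bases. A finite intersection of eventually periodic sets is eventually periodic, so it suffices to treat one pair
$u,v$.

The algebra $\mathcal A$ is finitely generated. It satisfies a polynomial identity, as does every algebra of matrices of fixed size over a commutative
ring. With $B_1,\dots,B_h$ from Shirshov's theorem, form the power series in $t=(t_1,\dots,t_h)$
\[
v^{\mathsf T}(1-t_1B_1)^{-1}\cdots(1-t_hB_h)^{-1}u=\sum_{k\in\Z}\gamma_k(t)\,z^k,\qquad\gamma_k\in\C[[t]].
\]
Frequency $k$ is absent from every element of $v^{\mathsf T}\mathcal Au$ if and only if $\gamma_k=0$. Let
$\Delta=\prod_i\det(1-t_iB_i)=\sum_j\Delta_j(t)z^j$, which is nonzero because it equals $1$ at $t=0$. By Cramer's rule, $\Delta$ times the series is a
polynomial in $t$ and $z^{\pm1}$. Hence $\sum_j\Delta_j\gamma_{k-j}=0$ for all large $k$. This is a nontrivial linear recurrence over the fraction
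field of $\C[[t]]$, so the zeros of $(\gamma_k)$ are eventually periodic. The symmetry $E=-E$ holds because the outputs are real.

For the converse we use the following lemma, which holds for any number $d$ of features.

\begin{lemma}\label{lem:cone}
For $r\in\Z^d$ and $b_1,\dots,b_s\in4\Z^d$, with $s\ge0$, there is a gate-level ansatz with spectrum $\pm(r+\N b_1+\cdots+\N b_s)$.
\end{lemma}
\begin{proof}
Take a control qubit in $|+\rangle$ and $s$ switch qubits in $|0\rangle$. The layer applies a trainable $R_X$ to each switch. It then applies, for
each $j$, the phase $e^{ib_j\cdot x}$ if the control and switch $j$ are both $1$; these gates are available by~\eqref{eq:walsh} with $m=2$. The last
block applies $R_Z(r\cdot x)$ to the control, which is read out in $X$. The output is $\re[e^{ir\cdot x}\langle\psi_0|\psi_1(x)\rangle]$, where
$\psi_0$ and $\psi_1$ are the states of the switches in the two branches. Here $\psi_0$ does not depend on $x$, and $\psi_1$ is a polynomial in the
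$e^{ib_j\cdot x}$. So the spectrum lies in the stated set. Angles $0$ and $\pi$ that keep switch $j$ on for exactly $n_j$ layers give the output
$\cos((r+\sum_jn_jb_j)\cdot x)$.
\end{proof}
If $E=-E$ is eventually periodic with period $q$, then $\Z\setminus E$ is a finite union of sets $\{\pm r\}$ and $\pm(r+4q\N)$. Take the sum of the
corresponding ans\"atze; by Lemma~\ref{lem:copies}(c) its spectrum is the union of theirs. If $E=\Z$, read out $X$ on an idle qubit in $|0\rangle$.
\qed

\subsection*{Proof of Theorem~\ref{thm:dioph}}
\paragraph{A matrix that evaluates $p$.} Consider the polynomials in $n_1,\dots,n_d$ of degree at most $\deg p$, in the monomial basis, with
$|0\rangle$ the constant monomial. Then $\langle0|q\rangle=q(0)$. Let $T_j$ be the substitution $n_j\mapsto n_j+1$. These operators commute and have
nonnegative integer entries. For $A=\sum_jz_jT_j$ we get
\begin{equation}\label{eq:multi}
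\langle0|A^L|p\rangle=\sum_{n\in\N^d,\ n_1+\cdots+n_d=L}\frac{L!}{n_1!\cdots n_d!}\,p(n)\,z_1^{n_1}\cdots z_d^{n_d}.
\end{equation}
Write $p=p_+-p_-$ with nonnegative coefficients, and put $A_\pm=|p_\pm\rangle\langle0|$. Every entry of $A$, $A_+$ and $A_-$ is a sum of monomials in
$z$, with repetitions allowed. Choose $\nu$ so that these sums have at most $2^\nu$ terms and the matrices, padded with zeros, have size $2^\nu$.

\paragraph{Making it unitary.} The matrix $A$ is not unitary, and we use the extra feature $x_0$ to mark the amplitude that it would discard. Put
$M=2^{3\nu+2}$, $y=e^{iMx_0}$ and $z_j=e^{iMx_j}$. Take three registers $\mathsf I,\mathsf J,\mathsf K$ of $\nu$ qubits each. For a matrix $B$ of the
above kind, let $D_B$ be the diagonal gate that multiplies $|i,j,l\rangle$ by the $(l+1)$st monomial of the entry $B_{ji}$, or by $y$ if there is no
such monomial. Let $G=\Pi+y(1-\Pi)$, where $\Pi$ projects all qubits of $\mathsf I$ and $\mathsf K$ onto $|+\rangle$. Both gates are unitary for real
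$x$, and their entries are polynomials in $y$ and $z$. Setting $y=0$ formally gives, for every vector $\psi$,
\[
GD_B\,|\psi\rangle_{\mathsf I}|+\rangle_{\mathsf J}|+\rangle_{\mathsf K}
=2^{-2\nu}\,|+\rangle_{\mathsf I}|B\psi\rangle_{\mathsf J}|+\rangle_{\mathsf K}.
\]
Follow $GD_B$ by the same two gates for the identity matrix, with $\mathsf I$ and $\mathsf J$ exchanged, and call the result $W_B$. At $y=0$ it maps
$|\psi\rangle|+\rangle|+\rangle$ to $2^{-4\nu}|B\psi\rangle|+\rangle|+\rangle$.

Add a control qubit and a sign qubit, both in $|+\rangle$, and start the three registers in $|\chi\rangle=|0\rangle|+\rangle|+\rangle$. Conditioned on
the control being $1$, the first block applies $W_{A_+}$ or $W_{A_-}$ according to whether the sign qubit is $0$ or $1$, and the layer applies $W_A$.
Each controlled gate acts on at most $3\nu+2$ qubits. After conjugation by uncontrolled Hadamard gates it is diagonal, with monomials in $y$ and $z$
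as entries. By~\eqref{eq:walsh} and the choice of $M$, it is a product of Clifford gates and encodings. Reading out $X$ on the control times $Z$ on the
sign qubit gives
\[
f=\tfrac12\re\,\langle\chi|W_A^L(W_{A_+}-W_{A_-})|\chi\rangle .
\]
The matrix element is a polynomial in $y$ whose constant term is $2^{-4\nu(L+1)}\langle0|A^L|p\rangle$. All other terms have frequencies with
$\omega_0\ne0$. By~\eqref{eq:multi}, the part of the spectrum with $\omega_0=0$ is exactly $\{\pm(0,Mn):n\in\N^d,\ p(n)\ne0\}$.

\paragraph{Filling in the other frequencies.} The complement of $\pm(\{0\}\times M\N^d)$ in $\Z^{d+1}$ is the union of three parts: the nonzero cosets
of $M\Z^{d+1}$, the points of $M\Z^{d+1}$ with $\omega_0\ne0$, and the points of $M\Z^{d+1}$ with $\omega_i>0>\omega_j$ for some $i,j\ge1$. Each part is
a finite union of sets as in Lemma~\ref{lem:cone}, with every $b_j$ equal to $\pm M$ times a coordinate vector. The sum of these ans\"atze and the one
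above has exactly the stated missing frequencies.

By Matiyasevich's nine-unknowns theorem~\cite{jones}, no algorithm decides whether an integer polynomial in nine variables has a zero in $\N^9$.
Taking $d=9$ completes the proof. \qed

\end{document}
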